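# Sharp Limits of the Local Minima Structures in Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Song, Xi and Zhang showed that local minima of the population negative log-likelihood of a well-separated Gaussian mixture decompose approximately into "one-fits-many" and "many-fit-one" stars. We determine how accurate this description is. Suppose that $k$ centers are fitted to $k_*$ unit-variance components with separation $\Delta$. For fixed $k\ge2$ and $k_*\ge6$, the worst-case distance from a local minimum to a star configuration is of order $1/\sqrt{\log\log\Delta}$, and for $k=2$ we find the leading constant. The known general bound grows with $\Delta$, while the rate suggested by a special case was $e^{-c\Delta^2}$. We also show that two centers, each fitting many components, can share a further component almost equally up to separation $\exp\big(((3-2\sqrt2)\pi+o(1))k_*^2\big)$, and not beyond. Thus no polynomial separation forces the association graph to be a disjoint union of stars. The lower bounds are explicit examples in dimensions two and three. The matching upper bounds use Gaussian isoperimetry.

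## 1 Introduction

The negative log-likelihood of a Gaussian mixture model (GMM) can have spurious local minima, even with infinite data and widely separated components [6]. Chen, Song, Xi and Zhang [2] showed that these minima still carry information about the true means. The fitted centers and true components fall into groups. In each group, either one center lies near the average of several true means, or several centers lie near one true mean. The resulting picture is a bipartite graph made of disjoint stars, possibly with some unused centers.

The precision of this picture was left open. In units of the noise level, the general error bound in [2, Theorem 2] grows like the square root of the width of the Voronoi cells. For three equally spaced components on a line, the error is instead $e^{-c\Delta^2}$ [2, Theorem 3], and the authors expected that argument to extend. Their proof also allows stars to overlap, and they conjectured that overlaps never occur. We therefore ask:

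> *How close to a disjoint union of stars must a local minimum be, and how much separation does this take?*

### 1.1 Our Contributions

Our answers come from one mechanism, which is visible with two centers and five components in the plane:

$$
\beta_{1,2}=(\mp r,0),\qquad \theta_0=(u,0),\qquad \theta_{1,2}\approx(-t_1,\pm2\Delta),\qquad \theta_{3,4}\approx(t_2,\pm4\Delta).
$$

Here $r,t_1,t_2$ are of order $\sqrt{\log\Delta}$, and $u$ is smaller. The center $\beta_1$ fits $\theta_1,\theta_2$, and $\beta_2$ fits $\theta_3,\theta_4$. The true means are far apart, but the two averages are both close to $\theta_0$. The distant components hold the centers in place firmly enough that the two can share the component at $\theta_0$.

We show that this mechanism is the worst that can happen.

- **Approximation error (Theorem 1).** The optimal general error bound is of order $1/\sqrt{\log\log\Delta}$. It does not involve the cell widths or the largest distance between true means, and no center is unused.
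- **Cross-association (Theorem 2).** The largest share $\mu$ at which the star structure can fail satisfies
$$I(\mu)\approx\frac{k_*}{(2+\sqrt2)\sqrt{\log\Delta}},$$
until $\mu$ saturates at $1/2$. Here $I$ is the Gaussian isoperimetric function. The upper bound is uniform in the dimension and in the number of fitted centers.

### 1.2 Related Work

The closest work is [2], whose result numbers we quote from the revised arXiv version. Its predecessor [9] treats $k$-means. That paper gives examples with nonzero error and with loss of structure at small separation, and leaves open whether its bounds are tight. Mena [8] compares the likelihood with an entropic transport loss, and notes that [2] does not determine which configurations occur as local minima. We know of no earlier lower bound for the high-separation rates studied here.

Other work concerns convergence of the EM algorithm: globally for two components [3, 11], locally near the truth [7, 10], and under over-parameterization [12, 13]. These results do not describe all local minima of a general mixture.

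We borrow three ideas. Testing the Hessian along the directions from a true mean to the fitted centers comes from [2]. The estimate for many-fit-one groups follows Xu, Fazel and Du [12]. Enlarging an example by adding remote groups follows Jin et al. [6].

### 1.3 Organization

Section 2 defines the problem and Section 3 collects preliminary results. Section 4 states the main theorems, and Section 5 discusses their scope. Sections 6–8 contain the proofs. Two technical lemmas are proved in the Appendix.

## 2 Problem Setup

### 2.1 Model and Notation

We normalize the noise level to $\sigma=1$. The true means are $\theta_1,\dots,\theta_{k_*}\in\mathbb R^d$, and $\Delta_{\min}$ is their smallest pairwise distance. We write $\mathbb E_s,\mathbb P_s$ for expectation and probability under $x\sim\mathcal N(\theta_s,\mathrm{Id})$. The fitted centers are $B=(\beta_1,\dots,\beta_k)$. Throughout, $k,k_*\ge2$.

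Both mixtures have equal weights. Up to an additive constant and a factor $k_*$, the population negative log-likelihood is

$$
F(B)=-\sum_s\mathbb E_s\log\sum_i e^{-\|x-\beta_i\|^2/2}.
$$

The association coefficients are $\psi_i(x)=e^{-\|x-\beta_i\|^2/2}/\sum_je^{-\|x-\beta_j\|^2/2}$. We put

$$
p_{si}=\mathbb E_s\psi_i,\qquad \epsilon_{si}=\min\{p_{si},1-p_{si}\},\qquad h_{si}=\mathbb E_s[\psi_i(1-\psi_i)],
$$
$$
r_{si}=\|\beta_i-\theta_s\|,\qquad w_i=\sum_sp_{si},\qquad w_i^+=\max\{w_i,1\}.
$$

Note that $\sum_iw_i=k_*$. The average of the true means indexed by $T$ is $\bar\theta_T$. With $\phi,\Phi$ the standard normal density and distribution function, let $I=\phi\circ\Phi^{-1}$. The letter $C$ denotes universal constants, and

$$\tau=\sqrt{2\log\Delta}.$$

### 2.2 Two Measures of Departure from the Star Structure

Take partitions $[k]=\bigsqcup_aS_a$ and $[k_*]=\bigsqcup_aT_a$ with $\min\{|S_a|,|T_a|\}=1$ for every $a$. The corresponding *star configuration* $B^\circ$ has $\beta^\circ_i=\bar\theta_{T_a}$ for $i\in S_a$. The *approximation error* of $B$ is

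$$\operatorname{err}(B)=\min_{B^\circ}\max_i\|\beta_i-\beta_i^\circ\|.$$

The *association graph at level $\varepsilon$* joins center $i$ to component $s$ when $p_{si}\ge\varepsilon$. A bipartite graph is a disjoint union of stars and isolated vertices exactly when it has no path with three edges. This holds if and only if $\varepsilon$ exceeds the *cross-association*

$$\mu(B)=\max_{i\ne j,\ s\ne s'}\min\{p_{s'i},\,p_{si},\,p_{sj}\}\in(0,1/2].$$

Let $\mathcal E(k,k_*,\Delta)$ and $\mathcal M(k,k_*,\Delta)$ be the suprema of $\operatorname{err}(B)$ and $\mu(B)$. They are taken over all dimensions, all mixtures with $\Delta_{\min}\ge\Delta$, and all local minima $B$.

## 3 Preliminary Analysis

### 3.1 Optimality Conditions

Differentiation gives $\nabla_x\psi_i=\sum_j\psi_i\psi_j(\beta_i-\beta_j)$. By [2, Lemmas 1 and 2], $B$ is stationary if and only if

$$\sum_s\mathbb E_s[\psi_i\,(x-\beta_i)]=0\quad\text{for all }i,\tag{1}$$

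and the Hessian in the direction $V=(v_1,\dots,v_k)$ is

$$
\nabla^2F[V,V]=\sum_iw_i\|v_i\|^2-\sum_s\sum_{i<j}\mathbb E_s\Big[\psi_i\psi_j\big(\langle v_i,x-\beta_i\rangle-\langle v_j,x-\beta_j\rangle\big)^2\Big].\tag{2}
$$

At a stationary point, all centers lie in the span of the true means [2, Corollary 2]. Restricting to this span preserves local minimality and all the quantities above. In upper bounds we therefore assume $d\le k_*$.

### 3.2 Basic Facts about Gaussians

Let $Z\sim\mathcal N(0,\mathrm{Id})$, and let $\psi:\mathbb R^d\to[0,1]$ be smooth with $\mathbb E\psi(Z)=p$.

- **(G1)** The function $I$ is concave, symmetric about $1/2$, and increasing on $[0,1/2]$, where $I(p)\ge p/2$. Also $I(p)\le p\sqrt{2\log(1/p)}$, and the ratio of the two sides tends to $1$ as $p\to0$.
- **(G2)** $\|\mathbb E[\psi Z]\|\le I(p)$, because indicators of half-spaces are extremal.
- **(G3)** $I(p)\le\mathbb E I(\psi)+\mathbb E\|\nabla\psi\|$, by Bobkov's inequality [1].
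- **(G4)** $\mathbb E[\psi\log\psi]-p\log p\le\frac12\mathbb E[\psi\|\nabla\log\psi\|^2]$, by Gross's inequality [5].
- **(G5)** $\mathbb E[\psi\|Z\|^2]\le p\,(2d+4\log(1/p))$. This follows from Jensen's inequality and $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$.
- **(G6)** $\mathbb E\min\{1,e^{a(Z_1-t)}\}\le e^{-y^2/2}$ for $0\le y\le\min\{a,t\}$, because the integrand is at most $e^{y(Z_1-y)}$.

**Lemma 1.** *For any $B$, if $r_{sj}\le r_{si}$ then $p_{si}\le e^{-(r_{si}-r_{sj})^2/8}$.*

### 3.3 Properties of Local Minima

A shared component must put mass near a boundary between centers, and that mass contributes negative curvature. The next proposition quantifies both statements.

**Proposition 1 (Stability).** *Let $B$ be a local minimum. Fix $(s,i)$, drop these subscripts, and set*

$$\bar r=\frac1h\sum_{j\ne i}\mathbb E_s[\psi_i\psi_j]\,r_{sj},\qquad \zeta=\sqrt{2d+4\log(1/h)}.$$

*Then*

$$
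I(p)\le h\,(r+\bar r+2\zeta)\qquad\text{and}\qquad h\left(\frac{(r-\zeta)_+^2}{w}+\frac{(\bar r-\zeta)_+^2}{k_*-w}\right)\le1.\tag{3}
$$

**Corollary 1.** *In the same setting, $I(p)\le8\sqrt{k_*h}$. If $r\ge16\sqrt{k_*}$, then $h\le4w^+/r^2$ and $I(p)\le16\sqrt{k_*w^+}/r$.*

**Lemma 2.** *At a local minimum, $w_i\ge k^{-2}e^{-2d}$ for every $i$.*

## 4 Main Results: Sharp Rates for the Star Structure

### 4.1 Main Theorem Statements

**Theorem 1 (Approximation error).** *Fix $k$ and $k_*$, and let $\Delta\to\infty$.*

1. *For all $k,k_*\ge2$,*
$$\mathcal E(k,k_*,\Delta)\le\frac{2-4/k_*+o(1)}{\sqrt{\log\log\Delta}}.$$
2. *For $k=2$ and $k_*\ge5$, equality holds. For $k\ge3$ and $k_*\ge6$,*
$$\mathcal E(k,k_*,\Delta)\ge\frac{2-4/(k_*-1)-o(1)}{\sqrt{\log\log\Delta}}.$$

*The lower bounds hold in $\mathbb R^2$. In the examples, one center is at least this far from the average of every nonempty set of true means.*

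**Theorem 2 (Cross-association).** *There is a universal constant $C$ with the following property. Let $\Delta\ge C$, $\lambda=(2+\sqrt2)\sqrt{\log\Delta}$ and $\alpha=C(\log\Delta)^{-1/4}$.*

1. *For all $k,k_*\ge2$,*
$$I\big(\mathcal M(k,k_*,\Delta)\big)\le(1+\alpha)\,\frac{k_*+C}{\lambda}.$$
2. *For all $k,k_*\ge10$, already in $\mathbb R^3$,*
$$I\big(\mathcal M(k,k_*,\Delta)\big)\ge(1-\alpha)\min\Big\{\frac{k_*-9}{\lambda},\ I(1/2)\Big\}.$$

Both theorems include the correctly specified case $k=k_*$. Applying Theorem 2 with $\log\Delta$ proportional to $k_*^2$ gives the separation threshold.

**Corollary 2.** *Fix $\varepsilon\in(0,1/2)$. Let $\Delta_\varepsilon$ be the supremum of $\Delta_{\min}$ over mixtures that have a local minimum whose level-$\varepsilon$ association graph is not a disjoint union of stars. As $k_*\to\infty$, uniformly in $k\ge10$,*

$$\log\Delta_\varepsilon=(1+o(1))\,\frac{k_*^2}{(2+\sqrt2)^2\,I(\varepsilon)^2}.$$

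*As $\varepsilon\uparrow1/2$, the coefficient of $k_*^2$ tends to $(3-2\sqrt2)\pi\approx0.539$.*

### 4.2 Implications and Discussions

**Error bounds.** At large separation, Theorem 1 replaces the growing bound of [2, Theorem 2] by one that tends to zero. It also removes the hypothesis relating the separation to the cell widths. In the other direction, the exponential bound of [2, Theorem 3] does not extend to general mixtures. Not even a negative power of $\log\Delta$ is a valid bound.

**Disjointness.** The remark following [2, Proposition 5] conjectures that no center is unassociated, and that the groups of centers built there are disjoint. Lemma 2 confirms the first part at large separation. The second part is false for every admissible value of the parameter in that construction; see Remark 1 in Section 8.

**Decay of cross-association.** For fixed $k,k_*\ge10$, Theorem 2 and (G1) give

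$$\mathcal M\asymp(\log\Delta\cdot\log\log\Delta)^{-1/2}.$$

Hence the polynomially small bound in [2, Theorem 4, Claim 4] must be restricted to centers outside the group of the given component. That is the case its proof treats. Our examples are consistent with [2, Theorem 2].

### 4.3 Proof Ideas

Suppose that two centers at distance $\ell$ split a component in proportions $p$ and $1-p$. Sliding both along the line through them has negative curvature about $\ell I(p)$ from that component, and positive curvature at most $k_*$. Stability thus requires $\ell I(p)\lesssim k_*$.

Now consider a component at distance $\Delta$ that belongs to one of these centers. Stability allows it to lose only about $\Delta^{-1}$ of its mass, and it forces $h\lesssim\Delta^{-2}$. By convexity, the center then dominates its competitors by a factor $\Delta$ on a ball of radius about $\tau$ around itself. This gives $\ell^2/2-\tau\ell\ge\tau^2/2$, that is, $\ell\ge(1+\sqrt2)\tau=\lambda$. Four extra centers make this condition attainable.

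Finally, for fixed $k_*$ the shared mass displaces a center by about $p\ell\asymp p/I(p)\asymp1/\sqrt{\log\ell}$. Since $\ell\asymp\sqrt{\log\Delta}$, the iterated logarithm appears.

## 5 Discussion

Separation of the true means does not imply separation of their averages, and this limits the star description. Our bounds are worst-case statements. The shape of the examples changes with $\Delta$, so they give no lower bound for a fixed configuration under dilation. They also do not settle the conjecture of [2] that separation of order $\sqrt{k_*}$ suffices for coarse location bounds.

We have not determined the optimal error rate for $d=1$ or for the small values of $k_*$ excluded in Theorem 1. For $k\ge3$, a small gap remains in its leading constant.

## 6 Deferred Proofs from Section 3

**Proof of Lemma 1.** Assume $r_{si}>r_{sj}$ and put $\ell=\|\beta_i-\beta_j\|$. Under $\mathbb P_s$, the variable $\log(\psi_i/\psi_j)$ has the law of $\ell(Z_1-t)$ with $t=(r_{si}^2-r_{sj}^2)/(2\ell)$. By the triangle inequality, both $\ell$ and $t$ are at least $(r_{si}-r_{sj})/2$. Apply (G6) to $\psi_i\le\min\{1,\psi_i/\psi_j\}$. ∎

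**Proof of Proposition 1.** The formula for $\nabla\psi_i$ gives $\mathbb E_s\|\nabla\psi_i\|\le h(r+\bar r)$. Since $\min\{\psi_i,1-\psi_i\}\le2\psi_i(1-\psi_i)\le1/2$, (G1) and Jensen's inequality give $\mathbb E_sI(\psi_i)\le I(2h)\le2h\zeta$. The first inequality now follows from (G3).

For the second, translate so that $\theta_s=0$, and write $\beta_j=r_{sj}u_j$ with unit vectors $u_j$. For $a,b\ge0$, take $v_i=au_i$ and $v_j=-bu_j$ for $j\ne i$. Then

$$U(x,j):=\langle v_j,x-\beta_j\rangle-\langle v_i,x-\beta_i\rangle\ge ar+br_{sj}-(a+b)\|x\|.$$

Let $\nu$ be the probability measure $h^{-1}\psi_i\psi_j\,d\mathbb P_s$ on pairs $(x,j)$ with $j\neq i$. By (G5) applied to $\psi_i(1-\psi_i)$, we have $\mathbb E_\nu\|x\|\le\zeta$. Hence $\mathbb E_\nu U\ge a(r-\zeta)+b(\bar r-\zeta)$. Nonnegativity of (2) gives

$$h\,\mathbb E_\nu U^2\le a^2w+b^2(k_*-w).$$

Choose $a=(r-\zeta)_+/w$ and $b=(\bar r-\zeta)_+/(k_*-w)$. If $S$ is the sum in parentheses in (3), we obtain $hS^2\le S$. ∎

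**Proof of Corollary 1.** Since $h\le1/4$ and $d\le k_*$, we have $h\zeta^2\le k_*/2+4/e\le2k_*$. By (3), both $\sqrt h\,r$ and $\sqrt h\,\bar r$ are at most $(1+\sqrt2)\sqrt{k_*}$. Therefore $I(p)\le(2+4\sqrt2)\sqrt{k_*h}\le8\sqrt{k_*h}$.

Let $r\ge16\sqrt{k_*}$. If $h\ge r^{-2}$, then $\zeta^2\le2k_*+8\log r\le r^2/4$, and (3) gives $h\le4w/r^2$. So $h\le4w^+/r^2$ in either case, and the last claim follows. ∎

**Proof of Lemma 2.** Put $X=(1-\psi_i)\|x-\beta_i\|^2$ and $Y=\sum_{j\ne i}\psi_j\|x-\beta_j\|^2$. Test (2) with $v_i$ running through an orthonormal basis and the other $v_j$ equal to zero. Summing gives $\sum_s\mathbb E_s[\psi_iX]\le dw_i$.

The entropy of the vector $(\psi_j)_j$ equals $\log(1/\psi_i)+(Y-X)/2$ and is at most $\log k$. Hence $\log(1/\psi_i)+Y\le2\log k+X$. Also

$$\|\nabla\log\psi_i\|^2\le\sum_j\psi_j\|\beta_i-\beta_j\|^2\le2(X+Y).$$

By (G4),

$$p_{si}\log(1/p_{si})\le\mathbb E_s\big[\psi_i(\log(1/\psi_i)+X+Y)\big]\le2p_{si}\log k+2\,\mathbb E_s[\psi_iX].$$

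Sum over $s$ and use $p_{si}\le w_i$ to get $\log(1/w_i)\le2\log k+2d$. ∎

## 7 Proofs of the Upper Bounds

In this section $B$ is a local minimum, $\Delta_{\min}\ge\Delta$, and $\Delta$ exceeds a large universal constant. We assume $d\le k_*\le\tau$. This loses nothing in Theorem 1. In Theorem 2, the first claim is trivial for $k_*>\tau$, because then $k_*/\lambda>1/(1+\sqrt2)>I(1/2)$.

### 7.1 A Preparatory Proposition

Call $s$ *far* from $i$ if $r_{si}\ge\Delta/2$, and *near* $i$ otherwise. Each center has at most one near component. Say that $i$ *owns* $s$ if $p_{si}>1/2$. A center is *anchored* if it owns a far component. Define

$$\gamma_{si}=\mathbb E_s\big[(\psi_i-\mathbf 1\{i\text{ owns }s\})(x-\beta_i)\big].$$

By (G2),

$$\|\gamma_{si}\|\le\epsilon_{si}r_{si}+I(\epsilon_{si}).\tag{4}$$

For a far pair, Corollary 1 gives $I(\epsilon_{si})\le16\sqrt{k_*w_i^+}/r_{si}\le32\tau/\Delta$. By (G1), this implies $\epsilon_{si}\le2I(\epsilon_{si})/\tau$. Every far pair therefore satisfies

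$$
\epsilon_{si}\le\frac{64}{\Delta},\qquad h_{si}\le\frac{16\tau}{\Delta^2},\qquad \|\gamma_{si}\|\le\frac{C\sqrt{k_*w_i^+}}{\tau}.\tag{5}
$$

**Proposition 2 (Isolation of anchored centers).** *Suppose that $i$ owns exactly $m\ge1$ far components and has a near component $s$. Put $R=\tau-r_{si}/m-C_0\sqrt\tau$, where $C_0$ is a suitable universal constant. Then:*

1. *$\|\beta_i-\beta_j\|\ge(1+\sqrt2)R$ for all $j\ne i$.*
2. *If $r_{si}\le\tau/3$, then $1-p_{si}\le\Delta^{-1/40}$.*

*Proof.* The function $g=\log((1-\psi_i)/\psi_i)$ is a log-sum-exp of affine functions, so it is convex. In particular, every point $y$ lies on the boundary of a half-space on which $g\ge g(y)$. Let $s'$ be a far component owned by $i$.

*Step 1.* We have $g\le0$ on the ball of radius $\tau-1$ about $\theta_{s'}$. Otherwise $\psi_i<1/2$ on a half-space meeting this ball. That would give

$$\epsilon_{s'i}\ge\tfrac12\big(1-\Phi(\tau-1)\big)\ge\frac{e^\tau}{C\tau\Delta},$$

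contrary to (5).

*Step 2.* Let $\tau'=\tau-2\sqrt\tau$ and $\|y-\theta_{s'}\|\le\tau'$. The cube $y+[-1,1]^d$ lies in the ball of Step 1. On at least half of the cube, $g(y)\le g\le0$, and so $\psi_i(1-\psi_i)=e^g/(1+e^g)^2\ge e^{g(y)}/4$. Thus

$$16\tau e^{-\tau^2}\ge h_{s'i}\ge\tfrac18\,e^{g(y)}\,(2/\pi)^{d/2}\,e^{-\tau^2/2}.$$

Since $d\le\tau$, we get $g(y)\le-\tau^2/2+2\tau\le-\tau'^2/2$.

*Step 3.* Let $\bar\theta$ be the average of the $m$ far means owned by $i$. By convexity, $g\le-\tau'^2/2$ on the ball of radius $\tau'$ about $\bar\theta$. Equation (1) reads

$$m(\bar\theta-\beta_i)+\mathbb E_s[\psi_i(x-\beta_i)]+\sum_{s'\ne s}\gamma_{s'i}=0.$$

The middle term has norm at most $r_{si}+1$. By (5), $w_i^+\le m+2\le3m$, and the last term has norm at most $C\sqrt{m\tau}$. Hence $\|\bar\theta-\beta_i\|\le r_{si}/m+C\sqrt\tau$. We may assume $R>0$, and we conclude that

$$g(y)\le-R^2/2\qquad\text{whenever }\|y-\beta_i\|\le R.\tag{6}$$

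*Step 4.* Let $\ell=\|\beta_i-\beta_j\|$, and take $y$ at distance $R$ from $\beta_i$ in the direction of $\beta_j$. (Any direction will do if $\ell=0$.) Then

$$R\ell-\ell^2/2=\log(\psi_j/\psi_i)(y)\le g(y)\le-R^2/2,$$

which gives Claim 1.

If $r_{si}\le\tau/3$, then $R\ge0.6\tau$, and the ball in (6) contains the ball of radius $\tau/4$ about $\theta_s$. Therefore

$$1-p_{si}\le e^{-R^2/2}+\mathbb P(\|Z\|>\tau/4)\le\Delta^{-0.36}+2^{d/2}\Delta^{-1/32}\le\Delta^{-1/40}.\qquad∎$$

### 7.2 Proof of Theorem 2, Claim 1

Let $(i,j,s,s')$ attain $\mu=\mu(B)$. We may assume $I(\mu)\ge1/\tau$, and then $\mu\ge\tau^{-2}$ by (G1).

Since $\epsilon_{si}\ge\mu$, (5) shows that $s$ is near $i$. So $s'$ is far from $i$. As $p_{s'i}\ge\mu$, (5) shows that $i$ owns $s'$. Proposition 2 thus applies with some $m\ge1$, and its second claim forces $r=r_{si}>\tau/3$. By Corollary 1,

$$I(\mu)\le I(p_{si})\le84\sqrt{mk_*}/\tau.$$

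If $m\le10^{-5}k_*$, this is less than $k_*/\lambda$ and we are done. Assume $m>10^{-5}k_*$.

Corollary 1 gives $h_{si}\ge1/(64\tau^3)$, so $\zeta\le2\sqrt\tau$. Put $\Lambda=r+\bar r>\tau/3$. By Cauchy–Schwarz, the sum in parentheses in (3) is at least $(\Lambda-2\zeta)^2/k_*$. Hence

$$I(\mu)\le\frac{k_*(\Lambda+2\zeta)}{(\Lambda-2\zeta)^2}\le\big(1+C\tau^{-1/2}\big)\frac{k_*}{\Lambda}.$$

By the triangle inequality, $\Lambda\ge\min_{l\ne i}\|\beta_i-\beta_l\|\ge(1+\sqrt2)R$. Since $r\le\Lambda$, it follows that

$$(1+3/m)\,\Lambda\ge(1+\sqrt2)(\tau-C_0\sqrt\tau).$$

So $I(\mu)\le(1+C\tau^{-1/2})(k_*+3k_*/m)/\lambda$, and $3k_*/m\le3\cdot10^5$. ∎

### 7.3 Proof of Theorem 1, Claim 1

Here the constants $c>0$ and the terms $O(\cdot)$, $o(\cdot)$ depend only on $k$ and $k_*$. By (5), $\gamma_{si}=O(1/\tau)$ for far pairs.

**Step 1. Centers that are not anchored.** Let $i$ be such a center. By Lemma 2 and (5), it has a near component $s$ with $p_{si}\ge c$. By (1),

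$$\mathbb E_s[\psi_i(x-\beta_i)]=O(1/\tau).$$

With (G2), this gives $r_{si}=O(1)$.

Let $S_s$ be the set of unanchored centers near $s$. Every $j\notin S_s$ has $r_{sj}>\tau/3$. Otherwise $j$ would be anchored, and Claim 2 of Proposition 2 would contradict $p_{si}\ge c$. Lemma 1 now gives

$$p_{sj}\le\Delta^{-1/40}\qquad\text{for }j\notin S_s.\tag{7}$$

Translate so that $\theta_s=0$. For $i\in S_s$, let $\tilde\psi_i=\psi_i/\sum_{j\in S_s}\psi_j$. Then $0\le\tilde\psi_i-\psi_i\le\sum_{j\notin S_s}\psi_j$. By (7) and Cauchy–Schwarz,

$$G_i:=\mathbb E_s[\tilde\psi_i(\beta_i-x)]=O(1/\tau).$$

We now argue as in [12], with all indices in $S_s$. Put

$$M(x)=\sum_i\tilde\psi_i\beta_i,\quad N^2=\mathbb E_s\|M\|^2,\quad b=\max_i\|\beta_i\|,\quad \ell=\max_{i,j}\|\beta_i-\beta_j\|.$$

Stein's identity gives $G_i=\mathbb E_s[\tilde\psi_iM]$, so $N^2=\sum_i\langle\beta_i,G_i\rangle=O(b/\tau)$. It also gives

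$$\sqrt d\,N\ge\mathbb E_s\langle M,x\rangle=\sum_{i<j}\mathbb E_s[\tilde\psi_i\tilde\psi_j]\,\|\beta_i-\beta_j\|^2\ge c\ell^2,$$

where the last step uses $b=O(1)$. Since $M(x)$ is a convex combination of the centers, $N\le b\le N+\ell$. Thus $b=O(\sqrt N)$ and $b^4=O(b/\tau)$. We conclude that

$$\|\beta_i-\theta_s\|=O(\tau^{-1/3})\qquad\text{for }i\in S_s.\tag{8}$$

**Step 2. Anchored centers.** Let $i$ be anchored, and let $T_i$ be the set of all components it owns. By (1),

$$|T_i|\,(\beta_i-\bar\theta_{T_i})=\sum_s\gamma_{si}.\tag{9}$$

Far terms are $O(1/\tau)$. Suppose that $i$ has a near component $s$, and drop the subscripts $s,i$. If $r\le\tau/3$, then Proposition 2 and (4) give $\epsilon=o(1)$ and $\gamma=O(1/\tau)$. If $r>\tau/3$, then Corollary 1 gives $I(\epsilon)=O(1/r)$, so $\epsilon=o(1/r)$ and $\gamma=o(1)$.

In all cases, every association of $i$ is within $o(1)$ of $0$ or $1$. Hence $w_i=|T_i|+o(1)$. Also $\beta_i=\bar\theta_{T_i}+o(1)$ and $T_i$ contains a far component, so $|T_i|\ge2$.

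The near term in (9) is $O(1/\tau)$ unless $r>\tau/3$ and $\epsilon>r^{-2}$. Assume both. Corollary 1 gives $h\ge cr^{-4}$, so $\zeta=O(\sqrt{\log r})$. Since $p>r^{-2}$, Lemma 1 gives $r_{sj}\ge r-4\sqrt{\log r}$ for all $j$. Applied to the centers with $r_{sj}>r+\sqrt r$, the same lemma gives

$$\bar r-r\le\sqrt r+\frac kh\sup_{y\ge\sqrt r}ye^{-y^2/8}=o(r).$$

So $\bar r=(1+o(1))r$, and (3) yields

$$I(\epsilon)\le(1+o(1))\,\frac{2w(k_*-w)}{k_*r}.$$

By (G1) and $\epsilon=o(1/r)$, we have $\epsilon\le(1+o(1))I(\epsilon)/\sqrt{2\log r}$. Moreover $2\log r\ge\log\log\Delta-O(1)$. Substituting in (4) and (9), we obtain in every case

$$\|\beta_i-\bar\theta_{T_i}\|\le\frac{2(1-|T_i|/k_*)+o(1)}{\sqrt{\log\log\Delta}}\le\frac{2-4/k_*+o(1)}{\sqrt{\log\log\Delta}}.\tag{10}$$

**Step 3. The partitions.** If $S_s\ne\emptyset$, then no anchored center owns $s$, by (7). If $S_s=\emptyset$, then unanchored centers have $p_{si}=o(1)$, and anchored ones have $p_{si}$ within $o(1)$ of $0$ or $1$. Exactly one anchored center then owns $s$.

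The pairs $(S_s,\{s\})$ with $S_s\ne\emptyset$ and the pairs $(\{i\},T_i)$ with $i$ anchored therefore define a star configuration. Bounds (8) and (10) finish the proof. ∎

## 8 Proofs of the Lower Bounds

### 8.1 A Stable Shared Component

**Proposition 3.** *Let $\Delta$ exceed a universal constant. Let $2\le m_1,m_2\le\tau$ be integers, and let $\tau^{-2}\le p\le1/2$. Consider either of the following cases:*

- ***Case I:*** *$d=2$, $k=2$, $k_*=m_1+m_2+1$, and $r=2\tau$.*
- ***Case II:*** *$d=3$, $k=6$, $k_*=m_1+m_2+5$ with $m_1,m_2$ even, and $r=\frac{1+\sqrt2}2\tau+20$.*

*Put $\omega_1=m_1+p$ and $\omega_2=m_2+1-p$, and assume*

$$\frac{r\,I(p)}2\Big(\frac1{\omega_1}+\frac1{\omega_2}\Big)\le1-\tau^{-1/2}.\tag{11}$$

*Then there is a mixture with $\Delta_{\min}\ge\Delta$ that has a stationary point with positive definite Hessian and $\beta_{1,2}=\mp re_1$. Its components are indexed by $\{0\}\sqcup T_1\sqcup\dots\sqcup T_k$, where $|T_1|=m_1$ and $|T_2|=m_2$. They satisfy*

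$$p_{01}\ge p-1/\Delta,\qquad p_{02}\ge1-p-1/\Delta,\qquad p_{si}\ge1-1/\Delta\quad(s\in T_i).$$

*In Case I, the means in $T_1$ have a common first coordinate $-r-pr/m_1+O(p\sqrt{\log\tau})$. All other means have nonnegative first coordinate.*

*Proof.* We fix the centers first, and then adjust the true means to make the centers stationary.

**Step 1. The shared component.** Let $\tilde\psi_1=1/(1+e^{2rx_1})$ and $\tilde\psi_2=1-\tilde\psi_1$. These are the association coefficients of $\beta_1,\beta_2$ when no other center is present. Choose $\theta_0=ue_1$ with $u\ge0$ such that $\mathbb E_0\tilde\psi_1=p$. Lemma 1 gives $p\le e^{-\min\{u,r\}^2/2}$, so $u\le2\sqrt{\log\tau}$.

Put $h=\mathbb E_0[\tilde\psi_1\tilde\psi_2]$. Stein's identity gives $\mathbb E_0[\tilde\psi_2(x-\theta_0)]=2rh\,e_1$, so $2rh\le I(p)$ by (G2). It also gives

$$\mathbb E_0[\tilde\psi_1(x-\beta_1)]=f_1e_1,\qquad \mathbb E_0[\tilde\psi_2(x-\beta_2)]=-f_2e_1,$$

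where $f_1=p(r+u)-2rh$ and $f_2=(1-p)(r-u)-2rh$. Define $t_i=r+f_i/m_i$, which lies in $[r-1,2r]$.

The function $\tilde\psi_1\tilde\psi_2$ decreases in $|x_1|$, so it is negatively correlated with $x_1^2$. It is independent of the other coordinates. Hence $\mathbb E_0[\tilde\psi_1\tilde\psi_2\|x\|^2]\le h(u^2+d)\le h(u+2)^2$. By the triangle inequality in $L^2$, Cauchy–Schwarz and (11),

$$
\begin{aligned}
\mathbb E_0\Big[\tilde\psi_1\tilde\psi_2\big(\langle v_1,x-\beta_1\rangle-\langle v_2,x-\beta_2\rangle\big)^2\Big]
&\le h(r+u+2)^2(\|v_1\|+\|v_2\|)^2\\
&\le\big(1-\tfrac12\tau^{-1/2}\big)\big(\omega_1\|v_1\|^2+\omega_2\|v_2\|^2\big).
\end{aligned}\tag{12}
$$

**Step 2. Provisional positions $\vartheta_s$ of the other means.** In Case I, take

$$\vartheta_s=(-t_1,2\Delta n_s)\ \ (s\in T_1),\qquad \vartheta_s=(t_2,2\Delta n_s)\ \ (s\in T_2).$$

The $n_s$ are distinct nonzero integers with $|n_s|\le k_*+3$ that sum to zero on each $T_i$. To choose them, use pairs $\pm n$, together with the triples $\pm(1,2,-3)$ for odd sizes.

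In Case II, put $A=\tau^2\Delta$, $\eta=1/(10\tau)$ and $b=\frac{\sqrt2-1}2\tau+10$. Note that

$$r-b=\tau+10,\qquad 2r(b-2)\ge\tau^2/2.\tag{13}$$

The four extra centers are

$$\beta_{3,4}=(A,\pm\eta A,0),\qquad\beta_{5,6}=(-A,0,\pm\eta A).$$

For $j\ge3$, the set $T_j$ has one element, placed at $\beta_j$. Define $D$ by $A(\eta D-b)=(A^2(1+\eta^2)-r^2)/2$, so that $D=(5+o(1))\tau^3\Delta$. Place

$$T_1\text{ at }(-t_1,\pm D,2\Delta n),\qquad T_2\text{ at }(t_2,2\Delta n,\pm D).$$

For $T_i$, the index $n$ runs through $m_i/2$ distinct integers with sum zero and $|n|\le\tau$.

In both cases, $\theta_0$ and the $\vartheta_s$ are at mutual distances at least $2\Delta$. All these points and all centers have norm at most $\tau^4\Delta$. Set $\tilde\psi_j=0$ and $\omega_j=1$ for $j\ge3$. By the choice of $t_1,t_2$,

$$\sum_{s\in T_i}(\vartheta_s-\beta_i)+\mathbb E_0[\tilde\psi_i(x-\beta_i)]=0\qquad\text{for all }i.\tag{14}$$

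The following estimate is proved in Appendix A.

**Lemma 3.** *If $s\in T_i$ and $\|\theta_s-\vartheta_s\|\le1$, then*

$$\mathbb E_s[1-\psi_i]\le e^{-2\tau}\Delta^{-1},\qquad\sum_{j<l}\mathbb E_s[\psi_j\psi_l]\le e^{-2\tau}\Delta^{-2}.$$

*Moreover $\sum_{j\ge3}p_{0j}\le e^{-2\tau}\Delta^{-2}$.*

Let $H(x)=\max_j\|x-\beta_j\|$. We have $H\le3\tau^4\Delta$ when $\|x-\theta_s\|\le\Delta$, and the complementary event contributes at most $e^{-\Delta}$ to $\mathbb E_sH^2$. Hence each of

$$\mathbb E_s[(1-\psi_i)H],\qquad\sum_{j<l}\mathbb E_s[\psi_j\psi_lH^2],\qquad\sum_{j\ge3}\mathbb E_0[\psi_j(H+H^2)]\tag{15}$$

is at most $e^{-\tau}$.

**Step 3. Exact stationarity.** For vectors $\xi_1,\dots,\xi_k$ in the closed unit ball, set $\theta_s=\vartheta_s+\xi_i$ for $s\in T_i$. We have $|\psi_i-\mathbf 1\{i=j\}|\le1-\psi_j$ and $|\psi_i-\tilde\psi_i|\le\sum_{j\ge3}\psi_j$. So (14) and (15) give

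$$\sum_s\mathbb E_s[\psi_i(x-\beta_i)]=|T_i|\,\xi_i+q_i(\xi),\qquad\|q_i(\xi)\|\le k_*e^{-\tau}<1,$$

with $q_i$ continuous. By Brouwer's theorem [4], the map $\xi\mapsto(-q_i(\xi)/|T_i|)_i$ has a fixed point. For this choice, (1) holds and $\|\xi_i\|\le k_*e^{-\tau}$.

The separation is at least $2\Delta-2\ge\Delta$. The association bounds follow from Lemma 3. The claim about first coordinates follows from the formula for $t_1$, since $pu$ and $2rh$ are both at most $2p\sqrt{\log\tau}$.

**Step 4. The Hessian.** We have $w_i\ge\omega_i-k_*/\Delta$. In (2), the term with $s=0$ and the pair $\{1,2\}$ is bounded by (12), because $\psi_1\psi_2\le\tilde\psi_1\tilde\psi_2$. By (15), all other subtracted terms total at most $2k_*e^{-\tau}\sum_i\|v_i\|^2$. Therefore, for $V\ne0$,

$$\nabla^2F[V,V]\ge\Big(\tfrac12\tau^{-1/2}-k_*/\Delta-2k_*e^{-\tau}\Big)\sum_i\|v_i\|^2>0.\qquad∎$$

**Remark 1 (The disjointness conjecture).** Take Case I with $p=1/2$ and $m_1=m_2=\tau$ a large integer. Condition (11) holds because $2I(1/2)<0.8$.

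The construction in [2, Algorithm 1] compares $\|\beta_1-\beta_2\|\,\mathbb E_s[\psi_1\psi_2]$ with a parameter $\delta$. Admissible values satisfy $4k_*/\Delta_{\min}<\delta\le1/(18(\sqrt{2\pi}+1)k^4)$. For $s\ne0$, this quantity is below every admissible $\delta$, by Lemma 3. For $s=0$ it equals $2rh=\mathbb E_0[\tilde\psi_2x_1]$, which tends to $1/\sqrt{2\pi}$ and so exceeds every admissible $\delta$. The algorithm thus returns the overlapping groups of centers $\{1\}$, $\{2\}$ and $\{1,2\}$.

### 8.2 Completing the Proofs

The next lemma, proved in Appendix B, adjusts the numbers of centers and components.

**Lemma 4.** *Let $B$ be a strict local minimum, and let $1\le n'\le k'$. Add the true means $Ne_1,2Ne_1,\dots,n'Ne_1$ and allow $k'$ more centers. For large $N$, the new problem has a local minimum whose original centers and original associations $p_{si}$ tend to those of $B$ as $N\to\infty$.*

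**Proof of Theorem 1, Claim 2.** Let $k=2$. Use Case I with $m_1=2$ and $m_2=k_*-3$, and define $p\le1/2$ by

$$I(p)=\big(1-2\tau^{-1/2}\big)\,\frac{4(k_*-2)}{k_*r}.$$

For large $\Delta$ we have $\tau^{-2}\le p=O(1/\tau)$, and (11) holds. By (G1),

$$\frac{pr}2=\frac{2-4/k_*+o(1)}{\sqrt{\log\log\Delta}}.$$

The two means in $T_1$ have first coordinate $-r-(1+o(1))pr/2$, and all other first coordinates are nonnegative. An average of true means thus has first coordinate either equal to that value or at least $-\frac23(r+1)$. Since $\beta_1=-re_1$, its distance from every such average is at least $(1-o(1))pr/2$.

For $k\ge3$, take this example with $k_*-1$ components and apply Lemma 4 with $n'=1$ and $k'=k-2$. The new mean has positive first coordinate, so the same argument applies. ∎

**Proof of Theorem 2, Claim 2.** Let $m$ be the largest even integer with $2m\le k_*-6$. Then $m\ge2$ and $2m\ge k_*-9$.

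Suppose first that $m\le\tau$. Use Case II with $m_1=m_2=m$, and define $p\le1/2$ by

$$I(p)=\min\big\{(1-\tau^{-1/2})\,m/r,\ I(1/2)\big\}.$$

Then $p\ge\tau^{-2}$ and (11) holds. Apply Lemma 4 with $n'=k_*-2m-5\in\{1,2,3,4\}$ and $k'=k-6\ge4$.

In the resulting local minimum, center $1$ owns the components in $T_1$ and shares component $0$ with center $2$. Hence $\mu(B)\ge p-2/\Delta$. By concavity, $I(\mu(B))\ge(1-2\tau^2/\Delta)I(p)$. Since $m/r\ge(k_*-9)/(\lambda+40)$, the claim follows.

If $m>\tau$, increase $\Delta$ until $\tau=m$. The construction then has $p=1/2$, and it proves the claim for the original $\Delta$ as well. ∎

## Appendix A: Deferred Proof of Lemma 3

For every $i$ we have $\sum_{j<l}\psi_j\psi_l\le(1-\psi_i^2)/2\le1-\psi_i$. So both claims hold whenever $\mathbb E_s[1-\psi_i]\le\Delta^{-3}$.

In Case I, (G6) gives $\mathbb E_s[1-\psi_i]\le e^{-(r-2)^2/2}\le\Delta^{-3}$. In Case II with $i\ge3$, Lemma 1 gives the bound $5e^{-\Delta^2/8}$. It gives the same bound for $\sum_{j\ge3}p_{0j}$.

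It remains to treat Case II with $i\in\{1,2\}$. By symmetry, take $\vartheta_s=(-t_1,D,2\Delta n)$. By the definition of $D$, we have $\psi_j=e^{a_j}/\sum_le^{a_l}$, where

$$a_{1,2}=\mp rx_1,\qquad a_{3,4}=A\big(x_1+b+\eta(\pm x_2-D)\big),\qquad a_{5,6}=A\big(-x_1+b+\eta(\pm x_3-D)\big).$$

Let $\Omega$ be the event $\|x-\vartheta_s\|_\infty\le10\tau$. Its complement has probability at most $\Delta^{-3}$. On $\Omega$ we have $|a_1|,|a_2|\le20\tau^2$ and $a_4,a_5,a_6\le-A$. In particular, $\psi_4+\psi_5+\psi_6\le\Delta^{-3}$ there.

Let $J=\Omega\cap\{|a_3|\le30\tau^2\}$. Given $x_2$, this event confines $x_1$ to an interval of length $60/\Delta$ inside $[-b-2,-b+2]$. Within $\Omega$, we have $\psi_3\le e^{-10\tau^2}$ to the left of this interval, and $\psi_1+\psi_2\le2e^{-10\tau^2}$ to its right. Up to additive errors of at most $\Delta^{-3}$, it follows that on $\Omega$

$$\psi_3(\psi_1+\psi_2)\le\mathbf 1_J,\qquad\psi_3\le\mathbf 1\{x_1\ge-b-2\},\qquad\psi_2\le e^{2rx_1}\mathbf 1\{x_1\le-b+2\}.$$

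By (13), the mean of $x_1$ is at most $-r+2=-b-\tau-8$. Both $\mathbb P_s(x_1\ge-b-2)$ and the density of $x_1$ on $[-b-2,\infty)$ are therefore at most $e^{-(\tau+6)^2/2}\le e^{-6\tau}/\Delta$. Hence $\mathbb P_s(J)\le60e^{-6\tau}/\Delta^2$. By (G6) and (13),

$$\mathbb E_s\big[e^{2rx_1}\mathbf 1\{x_1\le-b+2\}\big]\le e^{-2r(b-2)}\,e^{-(\tau+10)^2/2}\le e^{-10\tau}/\Delta^2.$$

The lemma follows from $1-\psi_1=\sum_{j\ge2}\psi_j$ and

$$\sum_{j<l}\psi_j\psi_l\le\psi_2+\psi_3(\psi_1+\psi_2)+\psi_4+\psi_5+\psi_6.\qquad∎$$

## Appendix B: Deferred Proof of Lemma 4

Assign the $k'$ new centers to the $n'$ new means, with at least one center per mean. Parameterize each new center by its displacement from its assigned mean. The original centers and means form one further group.

Up to an additive constant, the new objective differs from the sum of the objectives of the separate groups by

$$-\sum_s\mathbb E_s\log\Big(1+\frac{\sum_{j\notin\Gamma(s)}\psi_j}{\sum_{i\in\Gamma(s)}\psi_i}\Big),$$

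where $\Gamma(s)$ is the set of centers in the group of $s$. We have $\log(1+y)\le\sqrt y$. For $i\in\Gamma(s)$ and $j\notin\Gamma(s)$,

$$\mathbb E_s\sqrt{\psi_j/\psi_i}=\exp\Big(\tfrac18\|\beta_i-\beta_j\|^2-\tfrac14(r_{sj}^2-r_{si}^2)\Big)\longrightarrow0$$

as $N\to\infty$, uniformly over bounded parameter sets. So the difference tends to zero uniformly on such sets, as do all associations across groups.

The objective of each new group is, up to a constant, the Kullback–Leibler divergence from a single Gaussian to a mixture. It is uniquely minimized when all displacements vanish. The limiting objective thus has a strict local minimum at $(B,0)$.

Fix any sufficiently small closed ball about $(B,0)$. For large $N$, the new objective is smaller at the center of the ball than anywhere on its boundary. It therefore has a local minimum inside the ball. Letting the radius tend to zero proves the lemma. ∎
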